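# The Worst-Case Error of Lattice Measures for High Minima of Nonnegatively Correlated Stationary Gaussian Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X(t)=Y(t+h)-Y(t)$, where $Y$ is a nondegenerate centered continuous Gaussian process with stationary, nonnegatively correlated increments. Under additional assumptions, Selk showed that on intervals of length $h$ and $2h$ the large deviation rate for high minima of $X$ is attained by a measure on the lattice of mesh $h$. We prove that on intervals of length $nh$ the largest relative error of the best lattice measure, over all such $Y$, is asymptotic to $\pi^4/(16\log^2 n)$. We also find the sharp modulus of continuity of the rate in the length of the interval, over all stationary processes with nonnegative covariance. If the covariance is in addition nonincreasing, both errors are polynomially small.

## 1. Introduction

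Consider a centered Gaussian process $X$ with continuous paths and covariance $R$. Adler, Moldavskaya and Samorodnitsky [1] proved that
$$\lim_{u\to\infty}\frac1{u^2}\log P\Big(\min_{t\in[a,b]}X(t)>u\Big)=-\frac1{2\sigma_*^2(a,b)},\tag{1}$$
where
$$\sigma_*^2(a,b)=\min_{\mu\in\mathcal M_1([a,b])}\iint R(s,t)\,\mu(ds)\mu(dt)\tag{2}$$
and $\mathcal M_1$ stands for probability measures. The number $1/\sigma_*^2$ is the capacity of the interval. Finer asymptotics are obtained in [2, 3, 6, 9]. Their leading term is again given by (2), which can rarely be solved explicitly.

Selk [8] studied (2) for $X(t)=Y(t+h)-Y(t)$, where $Y$ has stationary, nonnegatively correlated increments. Under technical assumptions, he found an optimal measure on $\{a,b\}$ when $b-a\le h$, and on $\{a,a+h,b\}$ when $b-a=2h$. His Questions 4.4 and 4.5 ask about other lengths. The natural extension of his formulas is
$$\sigma_h^2(a,b)=\min_{\mu\in\mathcal M_1([a,b]\cap(a+h\mathbb Z))}\iint R(s,t)\,\mu(ds)\mu(dt).$$
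Formula (1) also holds on finite sets [6, equation (8)]. Thus $\sigma_h^2$ governs the event that $Y$ grows by more than $u$ over each of a row of adjacent windows, while $\sigma_*^2$ governs the same event for a sliding window. We determine how far apart the two can be on long intervals.

The closest earlier results treat one fixed covariance on growing sets. Asymptotics of the capacity of long intervals appear in [1]. For regularly varying covariances, Muirhead and Severo [7, Section 2.2] give asymptotics and coarse-grained approximations. Feldheim, Feldheim and Muirhead [5, Section 6] compare the capacities of balls of radii $T$ and $T+T^{1-\varepsilon}$, for fields with a spectral singularity and under further hypotheses, using subadditivity and smoothing. Our bounds are uniform in the covariance and need no spectral hypothesis. Other extremal problems for nonnegative positive definite functions are studied in [4].

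We prove three results. First, with $n=\lfloor (b-a)/h\rfloor\to\infty$,
$$\sup_Y\frac{\sigma_h^2(a,b)}{\sigma_*^2(a,b)}=1+\frac{\pi^4+o(1)}{16\log^2n},$$
where $Y$ ranges over centered continuous Gaussian processes with stationary, nonnegatively correlated increments and $\operatorname{Var}X(0)>0$ (Theorem 2.9). So lattice measures are asymptotically optimal uniformly over this class, but only at a logarithmic speed.

Second, for a stationary process with nonnegative covariance, lengthening the interval by a factor $1+\delta$ multiplies the capacity by at most $1+(\pi^4/16+o(1))/\log^2(1/\delta)$ as $\delta\to0$, and the constant is sharp (Theorem 2.10). An upper bound of the same order holds for balls in $\mathbb R^d$ (Proposition 2.4).

Third, if the covariance of $X$ is also nonincreasing on $[0,\infty)$, these two errors are $O(n^{-1/9})$ and $O(\delta^{1/8})$ (Theorem 2.12). This applies to every process satisfying Assumption 2.8 of [8]. We do not claim that these two exponents are sharp.

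All three results concern the value of (2). We do not identify the optimal measure itself.

## 2. Results

Throughout, $X$ is stationary, with covariance $\Gamma(t)=\int e^{it\xi}F(d\xi)$. We write $\sigma_*^2(T)$ and $\sigma_h^2(T)$ for the values on an interval of length $T$. For finite signed measures put
$$\langle\mu,\nu\rangle=\iint\Gamma(s-t)\,\mu(ds)\nu(dt),\qquad \|\mu\|^2=\langle\mu,\mu\rangle=\int|\hat\mu|^2\,dF,$$
where $\hat\mu(\xi)=\int e^{it\xi}\mu(dt)$.

Let $\mathcal P$ be the class of covariances of centered continuous stationary Gaussian processes with $\Gamma\ge0$ and $\Gamma(0)>0$. For $\Gamma\in\mathcal P$, nonnegative measures have nonnegative inner products. Also $\sigma_*^2(T)>0$, as one sees by cutting $[0,T]$ into finitely many pieces on which $\Gamma(s-t)\ge\Gamma(0)/2$.

We will use the following optimality criterion.

**Theorem 2.1** ([1, Theorem 4.3]). *Suppose $\sigma_*^2(a,b)>0$. A measure $\mu\in\mathcal M_1([a,b])$ is optimal in (2) if and only if $\phi(t)=\int\Gamma(t-s)\mu(ds)$ satisfies $\phi\ge\|\mu\|^2$ on $[a,b]$.*

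The first subsection compares intervals of nearly equal length. The second passes to increment processes and constructs the extremal examples. The third treats nonincreasing covariances.

### 2.1. Stationary Processes with Nonnegative Covariance

To fit a measure into a shorter interval, we shift its two halves inward by a random distance. The cost is controlled by the characteristic function of that distance.

**Lemma 2.2.** *Let $0<\delta<1$ and $\tau\in\mathcal M_1([\delta,1])$. Write $\hat\tau=A+iB$, and suppose that $B^2\le\varepsilon(1-A^2)$ on $\mathbb R$. Then for all $\Gamma\in\mathcal P$ and $T>0$,*
$$\sigma_*^2(T)\le(1+\varepsilon)\,\sigma_*^2((1+\delta)T).$$

*Proof.* By rescaling time we may take $T=2$. Let $\mu\in\mathcal M_1([-1-\delta,1+\delta])$, and let $\mu_-,\mu_+$ be its restrictions to $t<0$ and $t\ge0$. With $\check\tau$ the reflection of $\tau$,
$$\mu'=\mu_-*\tau+\mu_+*\check\tau$$
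is a probability measure on $[-1,1]$. Put $\nu=\mu_--\mu_+$. Then $\hat\mu'=A\hat\mu+iB\hat\nu$, so Cauchy–Schwarz gives
$$|\hat\mu'|^2\le\Big(|A||\hat\mu|+\sqrt{1-A^2}\,\sqrt\varepsilon\,|\hat\nu|\Big)^2\le|\hat\mu|^2+\varepsilon|\hat\nu|^2.$$
Integrate against $F$, and use $\|\nu\|^2=\|\mu\|^2-4\langle\mu_-,\mu_+\rangle\le\|\mu\|^2$. ∎

We now spread $\tau$ over all scales between $\delta$ and $1$, as in the familiar logarithmic cutoff argument.

**Lemma 2.3.** *As $\delta\to0$, the hypothesis of Lemma 2.2 can be satisfied with*
$$\varepsilon=\frac{\pi^4+o(1)}{16\log^2(1/\delta)}.$$

*Proof.* Fix $p\in(1,2]$ and put $m=\log(1/\delta)$. On $[0,m]$ define
$$\vartheta(s)=\frac\pi2\Big(\frac sm\Big)^p,\qquad w=\vartheta'\sin\vartheta .$$
Then $w$ is a probability density. Let $\tau$ be its image under $s\mapsto e^{-s}$. By symmetry it suffices to consider $\xi>0$.

We have $sw'/w=p-1+p\vartheta\cot\vartheta\in[0,3]$. Hence $w$ is increasing, and $w(s)\le w(z)(s/z)^3$ for $s\ge z$. For $1\le z\le m$ it follows that
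$$\int_0^m w(s)e^{-|s-z|}ds\le Cw(z),\qquad J:=\int_0^m w'(s)e^{-|s-z|}ds\le \frac{Cw(z)}z,\tag{3}$$
with an absolute constant $C$. For the second bound, split the integral at $z/2$ and use $w'\le 6w/z$ on the upper part.

*High frequencies.* Fix a large $z_0$, and let $m\ge z_0+1$ and $\xi\ge e^{z_0}$. Put $z=\min(\log\xi,m)$. The sine integral $\operatorname{Si}(x)=\int_0^x t^{-1}\sin t\,dt$ satisfies
$$\big|\operatorname{Si}(\xi e^{-s})-\tfrac\pi2\mathbf 1_{\{s<z\}}\big|\le Ce^{-|s-z|},\qquad 0\le s<m.$$
Also $(w(m)-w(z))\operatorname{Si}(\xi\delta)\le J$, since either $z=m$ or $\operatorname{Si}(\xi\delta)\le e^{z-m}$. Integration by parts therefore gives
$$B(\xi)=\int_0^m w'(s)\operatorname{Si}(\xi e^{-s})\,ds-w(m)\operatorname{Si}(\xi\delta)=w(z)\Big(\frac\pi2-\operatorname{Si}(\xi\delta)\Big)+O(J).$$
Because $0\le\operatorname{Si}\le\pi$ on $[0,\infty)$,
$$|B(\xi)|\le\frac\pi2\,w(z)\,(1+C/z).\tag{4}$$

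Next,
$$A(\xi)=\cos\vartheta(z)+\int_0^z w(s)\cos(\xi e^{-s})\,ds-\int_z^m w(s)\big(1-\cos(\xi e^{-s})\big)\,ds.$$
The first integral is $O(w(z))$ by the second mean value theorem, since the integrals of $t^{-1}\cos t$ over subintervals of $[1,\infty)$ are bounded. The second is $O(w(z))$ by (3). Moreover,
$$w(z)=\frac{p\,\vartheta(z)\sin\vartheta(z)}z\le\frac{\pi\sin^2\vartheta(z)}z.$$
Thus $1-A^2=\sin^2\vartheta(z)\,(1+O(1/z))$. With (4), for $z_0$ large,
$$\frac{B^2}{1-A^2}\le\frac{\pi^2}4\,\vartheta'(z)^2\Big(1+\frac C{z_0}\Big)\le\frac{p^2\pi^4}{16m^2}\Big(1+\frac C{z_0}\Big).$$

*Low frequencies.* Let $0<\xi\le e^{z_0}$. Since $w(s)\asymp m^{-2p}s^{2p-1}$, we have $|B|\le Cm^{-2p}\xi$ and $1-A\le Cm^{-2p}\xi^2$. In particular $A\ge0$ for large $m$. Integrating only over $s\in[z_0,z_0+1]$ gives $1-A\ge c(z_0)m^{-2p}\xi^2$. Hence
$$\frac{B^2}{1-A^2}\le C(z_0)m^{-2p}=o(m^{-2}).$$

Let $m\to\infty$, then $z_0\to\infty$ and $p\downarrow1$. ∎

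If one gives up the sharp constant, the argument works in any dimension.

**Proposition 2.4.** *Let $\Gamma\ge0$ be a continuous stationary covariance on $\mathbb R^d$, and let $\sigma_*^2(B_T)$ be the minimum in (2) over probability measures on the closed ball of radius $T$. For $T>0$ and $0<\delta\le1/9$,*
$$\sigma_*^2(B_T)\le\Big(1+\frac{C_d}{\log^2(1/\delta)}\Big)\sigma_*^2(B_{(1+\delta)T}),$$
*where $C_d$ depends only on $d$.*

*Proof.* Take $T=1$, and fix a $1/8$-net $e_1,\dots,e_M$ of the unit sphere. Split $\mu\in\mathcal M_1(B_{1+\delta})$ into nonnegative parts $\mu_i$, with $\mu_i$ carried by points $x=|x|v$ whose direction $v$ satisfies $|v-e_i|\le1/8$.

Let $U$ have a fixed smooth density supported in $B_{1/16}$, and put $U_i=U-e_i/2$. Let $S$ be independent of $U$, with density $2s/m^2$ on $[0,m]$, where $m=\log(1/(3\delta))$. Let $\tau_i$ be the law of $e^{-S}U_i$. For $x$ as above and $3\delta\le y\le1$,
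$$|x+yU_i|\le\big||x|-y/2\big|+y/8\le1.$$
Hence $\mu'=\sum_i\mu_i*\tau_i$ belongs to $\mathcal M_1(B_1)$.

The characteristic functions $\varphi_i$ of $U_i$ satisfy
$$|\varphi_i(\xi)-\varphi_1(\xi)|\le C\min(|\xi|,|\xi|^{-1}),\qquad 1-|\varphi_1(\xi)|\ge c\min(|\xi|^2,1).$$
Put $\ell=|\xi|$ if $|\xi|\le1$, and $\ell=1+\min(\log|\xi|,m)$ otherwise. Averaging over $S$ gives
$$|\hat\tau_i-\hat\tau_1|\le C\ell/m^2,\qquad 1-|\hat\tau_1|\ge c\ell^2/m^2.$$
Consequently
$$|\hat\mu'|\le|\hat\tau_1||\hat\mu|+\frac Cm\sqrt{1-|\hat\tau_1|^2}\,\sum_i|\hat\mu_i|.$$
As in Lemma 2.2, $\|\mu'\|^2\le\|\mu\|^2+C^2Mm^{-2}\sum_i\|\mu_i\|^2$. Finally, $\sum_i\|\mu_i\|^2\le\|\mu\|^2$ because $\Gamma\ge0$. ∎

### 2.2. Increment Processes and the Sharp Constant

Let $Y$ be a centered continuous Gaussian process with stationary increments and $Y(0)=0$. Put $V(t)=E[Y(|t|)^2]$. Following [8], we use the increment function $f(t)=V(t+h)-V(t)$. The covariance of $X(t)=Y(t+h)-Y(t)$ satisfies
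$$2\Gamma(t)=f(t)-f(t-h)=f(t)+f(-t).\tag{5}$$

**Assumption 2.5.** *The function $f$ is nondecreasing on $\mathbb R$, and $V(h)>0$.*

By (5), this implies $\Gamma\in\mathcal P$. The assumption holds whenever $V(h)>0$ and $Y$ has nonnegatively correlated increments. Indeed, for $s<t$ and large $c$,
$$f(t)-f(s)=2\operatorname{Cov}\big(Y(c+t)-Y(c+s),\,Y(c)-Y(c-h)\big)\ge0,$$
where overlapping increments are handled by splitting them. It also follows from Assumption 2.8 of [8], which requires $f'>0$.

Monotonicity of $f$ lets us move a measure onto the lattice at small cost.

**Lemma 2.6.** *Under Assumption 2.5, for every integer $L\ge1$ and every $T>Lh$,*
$$\sigma_h^2(T)\le(1+1/L)^2\,\sigma_*^2(T-Lh).$$

*Proof.* Take $h=1$. For $\mu\in\mathcal M_1([0,T-L])$ define
$$\nu=\frac1L\sum_{j=0}^{L-1}\int\delta_{\lceil x\rceil+j}\,\mu(dx),\qquad\tilde\mu=\frac1L\sum_{j=0}^{L}\mu*\delta_j.$$
Then $\nu$ is a probability measure on $\mathbb Z\cap[0,T]$. By (5) and telescoping,
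$$\begin{aligned}2\sum_{j=0}^{L-1}\Gamma(t-\lceil x\rceil-j)&=f(t-\lceil x\rceil)-f(t-\lceil x\rceil-L)\\&\le f(t-x)-f(t-x-L-1)=2\sum_{j=0}^{L}\Gamma(t-x-j).\end{aligned}$$
Integrating against $\mu(dx)\nu(dt)$ gives
$$\|\nu\|^2\le\langle\nu,\tilde\mu\rangle\le(1+1/L)\|\nu\|\|\mu\|.\qquad∎$$

We turn to the lower bound. It rests on a trigonometric sum that is almost constant on most of $[-1,1]$, although each of its cosines almost vanishes at $\pm1$.

Fix $\theta\in(0,\pi/2)$, and put
$$\kappa=\frac\pi2-\theta,\qquad\alpha(s)=\frac1{\sin(\theta+\kappa s)},\quad 0\le s\le1.$$
In Lemma 2.7 and Proposition 2.8, constants may depend on $\theta$. For a large integer $n$ let
$$h=\frac4{2n-1},\qquad N=\lceil n\log n\rceil,\qquad m=\log N.$$
Put $\lambda_j=(j-\frac12)\pi$ for $j\ge1$. For $1\le j\le N$ put
$$s_j=\frac{\log j}m,\qquad\eta_j=-\frac{\pi\alpha'(s_j)}{2m\,\alpha(s_j)}=\frac{\pi\kappa}{2m}\cot(\theta+\kappa s_j),$$
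$$\omega_j=\lambda_j-\eta_j,\qquad c_j=(-1)^{j-1}\frac{2\alpha(s_j)}{\lambda_j}.$$
For fixed $\beta\in C^1[0,1]$, comparison with an integral gives
$$\frac1m\sum_{j\le K}\frac{\beta(s_j)}j=\int_0^{s_K}\beta(s)\,ds+O(1/m),\qquad 1\le K\le N.\tag{6}$$

**Lemma 2.7.** *The function $g(t)=\sum_{j\le N}c_j\cos\omega_jt$ is bounded on $[-2,2]$, uniformly in $n$. Moreover,*
$$g(t)=\alpha(0)+O(1/m)\qquad\text{uniformly for }|t|\le1-h/4.$$

*Proof.* Since $g$ is even, take $t=1-x\in[0,2]$. Then $\cos\omega_jt=(-1)^{j-1}\sin(\lambda_jx+\eta_jt)$. Expand to first order in $\eta_j=O(1/m)$ and use $\sum|c_j|=O(m)$. This gives
$$g(t)=G_1-tG_2+O(1/m),$$
where
$$G_1=\sum_{j\le N}\alpha(s_j)\frac{2\sin\lambda_jx}{\lambda_j},\qquad G_2=\frac1m\sum_{j\le N}\alpha'(s_j)\frac{\cos\lambda_jx}{j-1/2}.$$

Let $S_k(x)=\sum_{j\le k}2\lambda_j^{-1}\sin\lambda_jx$. These are the partial sums of the Fourier series of a square wave, and they tend to $1$ for $0<x\le1$. For such $x$, the partial sums of $e^{i\lambda_jx}$ are bounded by $1/x$. Hence
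$$|S_k(x)|\le2kx,\qquad|S_k(x)-1|\le\frac C{kx}.\tag{7}$$
Summation by parts gives
$$G_1=\alpha(1)S_N-\sum_{k<N}\big(\alpha(s_{k+1})-\alpha(s_k)\big)S_k,\tag{8}$$
and the differences in (8) are $O(1/(mk))$. By (7) and oddness, the $S_k$ are uniformly bounded on $[-1,1]$. So $G_1$ is bounded. The sum $G_2$ is bounded by the triangle inequality. This proves the first claim.

Now let $h/4\le x\le1$ and $K=\lfloor1/x\rfloor$. Then $K\le N$ and $Nx\ge\frac12\log n$. By (7), replacing $S_k$ by $\mathbf 1_{\{k\ge K\}}$ in (8) causes an error of at most
$$\frac C{Nx}+\frac Cm\sum_{k\ge1}\frac1k\min\Big(kx,\frac1{kx}\Big)=O(1/m).$$
Thus $G_1=\alpha(s_K)+O(1/m)$.

In $G_2$, the terms with $j>K$ contribute $O(1/m)$. This follows by summation by parts, since $\alpha'(s_j)/(j-\frac12)$ has size and total variation $O(1/K)$ on that range. For $j\le K$ we have $(j-\frac12)^{-1}\cos\lambda_jx=j^{-1}+O(x+j^{-2})$. By (6),
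$$G_2=\alpha(s_K)-\alpha(0)+O(1/m).$$
Therefore
$$g(t)=\alpha(0)+x\big(\alpha(s_K)-\alpha(0)\big)+O(1/m).$$
The middle term is $O(1/m)$, because $xs_K\le x\log(1/x)/m\le1/m$. ∎

We now build a process with these frequencies. Let
$$\Lambda=\{-1-h/4+ih:\ 0\le i\le n\}.$$
This is the lattice of the interval $[-1-h/4,1+h/4]$, which has length $nh$. It misses the points $\pm1$.

**Proposition 2.8.** *For every large $n$ there are a number $v_0=1+o(1)$ and a smooth centered Gaussian process $Y$, with stationary, nonnegatively correlated increments, whose increment process has the following properties.*

*(i) The measure $\mu_0=\frac12(\delta_{-1}+\delta_1)$ satisfies*
$$\|\mu_0\|^2\le v_0+\frac{\pi^2\kappa}{4m^2}\big(\cot\theta-\kappa+o(1)\big).$$

*(ii) Uniformly over $\mu\in\mathcal M_1(\Lambda)$ and over $\mu\in\mathcal M_1([-1+3h/4,\,1-3h/4])$,*
$$\|\mu\|^2\ge v_0+\frac{\pi^2\kappa}{4m^2}\big(\cot\theta+\tan\theta-o(1)\big).$$

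*Proof.* For a function $\psi$, write $\bar\psi(t)=h^{-1}\int_{t-h/2}^{t+h/2}\psi$.

*A correction at the endpoints.* Lemma 2.7 does not give the value of $\bar g$ at the two outer points of $\Lambda$, so we need a second function. Fix a smooth even $\chi$ supported in $\{1/2<|x|<1\}$, with $\chi(3/4)=1$. Define
$$q(t)=\chi'\big((t-1)/h\big)\ \text{ on }[0,2],\qquad q(t+2)=-q(t).$$
Then $q$ is smooth and even, and it vanishes on $[-1+h,1-h]$. Also
$$\bar q(1+h/4)=\chi(\tfrac34)-\chi(-\tfrac14)=1,\qquad\bar q(1-3h/4)=\chi(-\tfrac14)-\chi(-\tfrac54)=0.$$
So $\bar q$ equals $1$ at the two outer points of $\Lambda$ and $0$ at the others.

The symmetries of $q$ give $q(t)=\sum_{j\ge1}d_j\cos\lambda_jt$, where $d_j=\int_0^2q(t)\cos\lambda_jt\,dt$. Integration by parts shows that $|d_j|\le C_k\,h(1+hj)^{-k}$ for every $k$. In particular, $\sum|d_j|\le C$ uniformly in $n$.

*The process.* Put $v_j=1/(mj)$ for $1\le j\le N$, and
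$$v_0=\sum_{j=1}^Nv_j+\frac1m\sum_{j\ge1}|d_j|=1+O(1/m).$$
Define
$$r(t)=v_0+\sum_{j=1}^Nv_j\cos\omega_jt+\frac1m\sum_{j\ge1}|d_j|\cos\lambda_jt.$$
This function is smooth and positive definite, and the choice of $v_0$ makes it nonnegative. Let $Z$ be a centered stationary Gaussian process with covariance $r$, and let $Y(t)=h^{-1}\int_0^tZ(s)\,ds$. Then $Y$ has stationary, nonnegatively correlated increments. Its increment process has the law of $\bar Z$.

For a probability measure $\mu$, let $\bar\mu$ be its convolution with the uniform law on $[-h/2,h/2]$. Then
$$\|\mu\|^2=v_0+\sum_{j=1}^Nv_j\,|\widehat{\bar\mu}(\omega_j)|^2+\frac1m\sum_{j\ge1}|d_j|\,|\widehat{\bar\mu}(\lambda_j)|^2.\tag{9}$$

*Proof of (i).* We have $|\widehat{\bar\mu_0}(\xi)|\le|\cos\xi|$. Since $\cos\lambda_j=0$ and $|\cos\omega_j|\le\eta_j$, equations (9) and (6) give
$$\|\mu_0\|^2-v_0\le\sum_{j=1}^Nv_j\eta_j^2=\frac{\pi^2\kappa^2}{4m^2}\Big(\int_0^1\cot^2(\theta+\kappa s)\,ds+o(1)\Big).$$
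The integral equals $(\cot\theta-\kappa)/\kappa$.

*Proof of (ii).* We bound the energy from below with a test function, as in the duality bound [1, (4.7)]. By Lemma 2.7, there is a constant $M$ independent of $n$ such that $\bar g+M\bar q\ge\alpha(0)-O(1/m)$ on $\Lambda$. On $[-1+3h/4,1-3h/4]$ the same holds with $M=0$. In either case,
$$\int(g+Mq)\,d\bar\mu\ge\alpha(0)-O(1/m).$$
Expand $g$ and $q$ in cosines. Cauchy–Schwarz and (9) give
$$\big(\alpha(0)-O(1/m)\big)^2\le\Big(\sum_{j=1}^N\frac{c_j^2}{v_j}+M^2m\sum_{j\ge1}|d_j|\Big)\big(\|\mu\|^2-v_0\big).$$
The term containing $M$ is $O(m)$. By (6),
$$\sum_{j=1}^N\frac{c_j^2}{v_j}=\frac{4m^2}{\pi^2}\Big(\int_0^1\alpha^2+o(1)\Big)=\frac{4m^2}{\pi^2\kappa}\big(\cot\theta+o(1)\big).$$
Finally, $\alpha(0)^2/\cot\theta=\cot\theta+\tan\theta$. ∎

The upper and lower bounds now match.

**Theorem 2.9.** *Let $n=\lfloor(b-a)/h\rfloor$. As $n\to\infty$,*
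$$\sup_Y\frac{\sigma_h^2(a,b)}{\sigma_*^2(a,b)}=1+\frac{\pi^4+o(1)}{16\log^2n},$$
*where the supremum is over centered continuous Gaussian processes $Y$ with stationary, nonnegatively correlated increments and $V(h)>0$. The formula remains true if only smooth such $Y$ are allowed, or if all $Y$ satisfying Assumption 2.5 are allowed.*

*Proof.* Put $T=b-a$, $L=\lceil\log^3n\rceil$ and $\delta=Lh/(T-Lh)$. Then $\log(1/\delta)\sim\log n$. Under Assumption 2.5, Lemmas 2.6, 2.2 and 2.3 give
$$\sigma_h^2(T)\le\Big(1+\frac1L\Big)^2\Big(1+\frac{\pi^4+o(1)}{16\log^2n}\Big)\sigma_*^2(T),$$
uniformly in $Y$. This is the upper bound.

For the lower bound we may take $T=nh$, since increasing $T$ within $[nh,(n+1)h)$ leaves $\sigma_h^2$ unchanged and cannot increase $\sigma_*^2$. After rescaling time, the interval is $[-1-h/4,1+h/4]$ and its lattice is $\Lambda$. Proposition 2.8 gives
$$\frac{\sigma_h^2(T)}{\sigma_*^2(T)}\ge1+\frac{\pi^2\kappa(\kappa+\tan\theta)-o(1)}{4m^2}.\tag{10}$$
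Here $m\sim\log n$, and $\kappa(\kappa+\tan\theta)\to\pi^2/4$ as $\theta\downarrow0$. ∎

**Theorem 2.10.** *For every $T>0$, as $\delta\downarrow0$,*
$$\sup_{\Gamma\in\mathcal P}\frac{\sigma_*^2(T)}{\sigma_*^2((1+\delta)T)}=1+\frac{\pi^4+o(1)}{16\log^2(1/\delta)}.$$
*The left side does not depend on $T$.*

*Proof.* The class $\mathcal P$ is invariant under rescaling of time, which gives the last assertion. The upper bound follows from Lemmas 2.2 and 2.3.

For the lower bound take $(1+\delta)T=2$. Choose the least $n$ for which $h=4/(2n-1)$ satisfies $3h/4\le\delta/(1+\delta)$. Then $m\sim\log(1/\delta)$ and $[-T/2,T/2]\subset[-1+3h/4,1-3h/4]$. By Proposition 2.8, the ratio is at least the right side of (10). Let $\delta\downarrow0$ and then $\theta\downarrow0$. ∎

### 2.3. Processes with Nonincreasing Covariance

The covariances just constructed oscillate. We show that monotonicity rules out a logarithmic error. The main step says that, near an endpoint, either the optimal measure has little mass or its potential falls off slowly.

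**Lemma 2.11.** *Let $\Gamma\in\mathcal P$ be nonincreasing on $[0,\infty)$. Let $\mu$ be an optimal measure on $[0,1]$ that is symmetric about $1/2$, and put $\phi=\Gamma*\mu$ and $\sigma^2=\|\mu\|^2$. There is an absolute constant $C_1$ such that*
$$D(x):=\mu([0,x])\big(\sigma^2-\phi(-x)\big)\le C_1^2\,x^{1/4}\sigma^2,\qquad 0<x\le1.$$

*Proof.* Let $G=|\hat\mu|^2F$, and define
$$\Phi(x)=\int\phi(s-x)\,\mu(ds)=\int\cos(x\xi)\,G(d\xi).$$
By Theorem 2.1, $\phi\ge\sigma^2$ on $[0,1]$. Also $\phi$ is nondecreasing on $(-\infty,0]$. Hence, for $0<x\le1$,
$$\Phi(0)-\Phi(x)=\int\big(\sigma^2-\phi(s-x)\big)\mu(ds)\le D(x).$$

By the symmetry of $\mu$,
$$\Phi(1-x)-\Phi(1+x)=\iint\big(\Gamma(s+t-x)-\Gamma(s+t+x)\big)\mu(ds)\mu(dt).$$
The integrand is nonnegative for every $x>0$. For $x\le1$, keeping only $s\le x$ gives
$$\Phi(1-x)-\Phi(1+x)\ge\int_{[0,x]}\big(\phi(x-s)-\phi(-x-s)\big)\mu(ds)\ge D(x).\tag{11}$$
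Since $\Phi\ge0$, we obtain for all $x>0$
$$\int(1-\cos x\xi)\,G(d\xi)\le2\int\sin\xi\,\sin x\xi\;G(d\xi)+\sigma^2\mathbf 1_{\{x>1\}}.$$

Multiply by $y^{1/4}e^{-yx}$, and integrate over $x>0$ and $0<y<W$. The result is
$$\int P_W\,dG\le2\int Q_W\,dG+C\sigma^2,\tag{12}$$
where
$$P_W(\xi)=\int_0^W\frac{\xi^2y^{-3/4}}{y^2+\xi^2}\,dy,\qquad Q_W(\xi)=\int_0^W\frac{|\xi|\,y^{1/4}}{y^2+\xi^2}\,dy.$$
For $\xi\ne0$, the ratio of the integrands is $y/|\xi|$, so $Q_W/P_W$ increases with $W$. Moreover,
$$P_\infty(\xi)=\frac{\pi|\xi|^{1/4}}{2\sin(\pi/8)},\qquad Q_\infty(\xi)=\frac{\pi|\xi|^{1/4}}{2\cos(\pi/8)}.$$
Thus $Q_W\le\tan(\pi/8)P_W$. Since $2\tan(\pi/8)<1$ and $P_W$ is bounded, the first term on the right of (12) can be absorbed. Letting $W\to\infty$ gives
$$\int|\xi|^{1/4}\,G(d\xi)\le C\sigma^2.$$
By (11), $D(x)\le2\int|\sin x\xi|\,G(d\xi)\le2x^{1/4}\int|\xi|^{1/4}\,G(d\xi)$. ∎

**Theorem 2.12.** *There are absolute constants $C,\delta_0,n_0>0$ such that the following hold whenever $\Gamma\in\mathcal P$ is nonincreasing on $[0,\infty)$.*

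*(a) For $T>0$ and $0<\delta\le\delta_0$,*
$$\sigma_*^2(T)\le(1+C\delta^{1/8})\,\sigma_*^2((1+\delta)T).$$

*(b) If $X$ is the increment of a process satisfying Assumption 2.5, and $n=\lfloor T/h\rfloor\ge n_0$, then*
$$\sigma_h^2(T)\le(1+Cn^{-1/9})\,\sigma_*^2(T).$$

*Proof.* Put $\varepsilon=C_1\delta^{1/8}$, and choose $\delta_0<1$ so that $\varepsilon\le1/2$. A symmetric optimal measure $\mu$ on $[0,1]$ exists by convexity. By Lemma 2.11, either $\mu([0,\delta])\le\varepsilon$ or $\phi(-\delta)\ge(1-\varepsilon)\sigma^2$.

In the first case, restrict $\mu$ to $(\delta,1]$ and normalize. Since $\Gamma\ge0$, this gives $\sigma_*^2(1-\delta)\le(1-\varepsilon)^{-2}\sigma^2$.

In the second case, $\phi\ge(1-\varepsilon)\sigma^2$ on $[-\delta,1]$. Every $\nu\in\mathcal M_1([-\delta,1])$ then satisfies $\sigma\|\nu\|\ge\langle\mu,\nu\rangle\ge(1-\varepsilon)\sigma^2$. So $\sigma_*^2(1+\delta)\ge(1-\varepsilon)^2\sigma^2$.

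Rescaling, we find that for every $S>0$,
$$\min\left\{\frac{\sigma_*^2((1-\delta)S)}{\sigma_*^2(S)},\ \frac{\sigma_*^2(S)}{\sigma_*^2((1+\delta)S)}\right\}\le(1-\varepsilon)^{-2}.\tag{13}$$
The function $\sigma_*^2$ is continuous, because $\Gamma$ is uniformly continuous. Choose $S\in[T,(1+\delta)T]$ at which it equals the geometric mean of its values at the two endpoints. Since $(1-\delta)S\le T$ and $(1+\delta)S\ge(1+\delta)T$, both ratios in (13) are at least the square root of $\sigma_*^2(T)/\sigma_*^2((1+\delta)T)$. The latter is therefore at most $(1-\varepsilon)^{-4}$, which proves (a).

For (b), apply Lemma 2.6 with $L=\lceil n^{1/9}\rceil$. Then apply (a) with $\delta=Lh/(T-Lh)=O(n^{-8/9})$. ∎

**Remark 2.13.** Theorem 2.12 covers Assumption 2.8 of [8]. That assumption requires $f'>0$ on $\mathbb R$, and $f''(t)+f''(t-c)<0$ for $0\le c\le h$ and $t>0$, $t\ne c$.

Taking $c=0$ and using (5) gives $\Gamma'<0$ on $(h,\infty)$. For $0<c\le h$, the differentiable function $f(t)+f(t-c)$ is concave on $[0,c]$. Comparing its derivatives at the endpoints gives $2\Gamma'(c)=f'(c)-f'(-c)\le0$. So Selk's technical assumption reduces the worst-case error from logarithmic to polynomial.

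## 3. Fractional Gaussian Noise and Other Examples

**Example 3.1.** Let $Y$ be fractional Brownian motion with $H\ge1/2$. For $H=1/2$ we have $\Gamma(t)=(h-|t|)_+$. For $H>1/2$, $\Gamma$ is the convolution of this triangle with $H(2H-1)|t|^{2H-2}$, so it is again nonincreasing on $[0,\infty)$. By Theorem 2.12, the finite problem $\sigma_h^2$ gives the rate in (1) with relative error $O(n^{-1/9})$, uniformly in $H\in[1/2,1)$.

**Example 3.2.** The exponent $1/9$ in Theorem 2.12(b) cannot be raised above $1$. Take Brownian motion with $h=1$ and $T=n+1/2$. Then $\sigma_h^2(T)=1/(n+1)$. The uniform measure on $\{0,\frac12,1,\dots,T\}$ has energy
$$\frac1{n+1}\Big(1-\frac1{4(n+1)}\Big).$$

**Example 3.3.** Lattice measures can fail to be optimal already at length $h$. Let $h=1$, and let $Y'$ be stationary with covariance $1+\cos(3\pi t/2)$. Then
$$\Gamma(t)=1+\frac8{9\pi^2}\cos\frac{3\pi t}2.$$
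The measure $\frac12(\delta_0+\delta_{2/3})$ attains $\sigma_*^2(1)=1$, whereas $\sigma_h^2(1)=1+4/(9\pi^2)$. Thus nonnegative correlation of the increments implies neither the conclusion of [8, Theorem 2.10] nor its concavity hypothesis. This answers Question 4.3 of [8] in the negative.

**Example 3.4.** Theorem 2.10 needs $\Gamma\ge0$. For $\Gamma(t)=\cos t$ and $T\le\pi$ we have $\sigma_*^2(T)=\cos^2(T/2)$, so the ratio in that theorem is unbounded. Theorem 2.9 needs $X$ to be an increment process. For $\Gamma(t)=1+\cos(2\pi t/h)$, which lies in $\mathcal P$, we have $\sigma_h^2(nh)=2\sigma_*^2(nh)$ for every $n\ge1$.

## 4. Further Questions

The results above leave the following problems open.

**Question 4.1.** What are the best exponents in Theorem 2.12?

**Question 4.2.** What is the exact value of the supremum in Theorem 2.9 when $b-a=h$ or $b-a=2h$?

**Question 4.3.** What is the best constant in Proposition 2.4, as $\delta\to0$, when $d\ge2$?

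## References

[1] R. J. Adler, E. Moldavskaya and G. Samorodnitsky. On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* 42(3):1020–1053, 2014.

[2] A. Chakrabarty and G. Samorodnitsky. Asymptotic behaviour of high Gaussian minima. *Stochastic Process. Appl.* 128(7):2297–2324, 2018.

[3] K. Dębicki, E. Hashorva and S. Novikov. Tail behaviour of infimum of Gaussian processes. arXiv:2611.11285, 2026.

[4] A. Efimov, M. Gaál and Sz. Gy. Révész. On integral estimates of nonnegative positive definite functions. *Bull. Aust. Math. Soc.* 96:117–125, 2017.

[5] N. Feldheim, O. Feldheim and S. Muirhead. Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587, 2026.

[6] E. Hashorva and S. Novikov. High minima of Gaussian processes: overshoots and minimizer locations. arXiv:2607.20714, 2026.

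[7] S. Muirhead and F. Severo. Percolation of strongly correlated Gaussian fields I. Decay of subcritical connection probabilities. arXiv:2206.10723, 2022.

[8] Z. Selk. Large deviations for high minima of Gaussian processes with nonnegatively correlated increments. arXiv:2103.04501, 2021.

[9] Z. Wu, A. Chakrabarty and G. Samorodnitsky. High minima of non-smooth Gaussian processes. *Electron. Commun. Probab.* 24, Paper No. 53, 2019.
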